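# Minimax variance estimation for pivotal sampling and related designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-size designs that are more efficient than multinomial sampling and negatively dependent, and variables with bounded expanded values. When the inclusion probabilities are bounded away from one, we determine up to constants the minimax error for estimating the variance of the Horvitz-Thompson estimator. It is governed by one equation in the second-order inclusion probabilities, which also yields a necessary and sufficient condition for the existence of a consistent variance estimator. For pivotal sampling with inclusion probabilities at most $1/4$, no such estimator exists if the order of the units is fixed. Shuffling a vanishing fraction of the list restores consistency, with a trade-off against efficiency that is optimal up to constants.

## 1 Introduction

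Pivotal sampling (Deville and Tillé, 1998) gains precision by preventing the joint selection of neighbouring units, and this makes its variance hard to estimate. Unbiased variance estimation requires positive second-order inclusion probabilities $\pi_{kl}$ (Särndal et al., 1992). Consistency is usually proved for high-entropy designs (Berger, 1998), or under a lower bound on the $\pi_{kl}$ and higher-order conditions (Breidt and Opsomer, 2000). When some $\pi_{kl}$ vanish, conservative estimators are available (Aronow and Samii, 2013; Harshaw et al., 2021), in particular for pivotal sampling (Chauvet and Le Gleut, 2021). These results do not say when consistent estimation is possible, or how accurate it can be.

Chauvet and Ruiz-Gazen (2017) list three desirable properties of a design: a) consistency of the Horvitz-Thompson (HT) estimator, b) its asymptotic normality, and c) the existence of a consistent variance estimator. They obtain a) by showing that pivotal sampling is more efficient than multinomial sampling, and they set c) aside because some $\pi_{kl}$ are zero. We show that their efficiency property is also the key to c). Let $\omega$ solve
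$$
\omega=\sum_{k\neq l}\frac{(\pi_{kl}-\pi_k\pi_l)^2}{\pi_k\pi_l+\omega\,\pi_{kl}}. \tag{1}
$$
Consider a design of size $n$ that is more efficient than multinomial sampling and negatively dependent, with the $\pi_k$ bounded away from one. Over the variables with $|y_k|\le\pi_k$, the minimax root mean square error of variance estimation is of exact order $\omega+\sqrt n$ (Theorem 1). Property c) holds for these variables if and only if the pairs with $\pi_{kl}/(\pi_k\pi_l)=O(1/n)$ have negligible weight (Theorem 2). The efficiency assumption matters: without it, c) can hold even though the pairs with $\pi_{kl}=0$ carry a fixed share of the covariance.

For pivotal sampling in uniformly random order, the error is $O(\sqrt n)$ (Theorem 3). If all $\pi_k\le1/4$, it is of order $n$ for a fixed order. If we then accept a variance increase of $\varepsilon$ times the multinomial variance, while remaining more efficient than multinomial sampling, the best possible error is of order $\min(n,\sqrt{n/\varepsilon})$ (Theorem 4). We do not treat property b), or adaptive implementations such as the local pivotal method, for which see Greene and Dasgupta (2026).

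The impossibility of variance estimation with one unit per stratum is folklore, and the idea of removing it by extra randomization goes back at least to Fuller (1970). Our lower bound uses two prior distributions (Tsybakov, 2009), in the spirit of the theory of quadratic functionals (Donoho and Nussbaum, 1990). The new point is that, for a design more efficient than multinomial sampling, the weights of a regularized Sen-Yates-Grundy estimator are proportional to the correlations of a least favourable prior. Section 2 sets the notation and Section 3 describes the algorithms. The general results are in Section 4, those for pivotal sampling in Section 5, and three examples in Section 6.

## 2 Notations

A sample $S$ of fixed size $n<N$ is selected without replacement in $U=\{1,\ldots,N\}$. Let $I_k$ be the indicator of $k\in S$, and let $\pi_A=P(A\subset S)$, with $\pi_k>0$ for all $k$. Let $\Delta$ be the covariance matrix of the $I_k$, and put
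$$
D=\operatorname{diag}(\pi_k),\qquad d_k=\pi_k(1-\pi_k),\qquad d=\sum_{k}d_k .
$$
We write $H_{kl}=1-\pi_{kl}/(\pi_k\pi_l)$ for $k\ne l$ and $H_{kk}=1$, so that $\Delta=D-DHD$. Sums over $k\neq l$ run over ordered pairs. The right-hand side of (1) is positive, continuous and non-increasing in $\omega\ge 0$, so (1) has a unique positive solution. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

We represent a variable $y$ by its expanded values $z_k=y_k/\pi_k$. The variance of the HT-estimator $\sum_{k\in S}z_k$ and its counterpart under multinomial sampling are
$$
V(z)=z^\top\Delta z=\sum_{k<l}\pi_k\pi_lH_{kl}(z_k-z_l)^2,\qquad V_{ms}(z)=\min_{a\in\mathbb R}\sum_k\pi_k(z_k-a)^2 .
$$
A variance estimator $\hat v$ is any function of $S$, of $(z_k)_{k\in S}$, and of any auxiliary randomization used in the selection. The design is known and does not depend on $z$. The minimax error is
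$$
R=\inf_{\hat v}\ \sup_{z\in[-1,1]^N}\left[E\{\hat v-V(z)\}^2\right]^{1/2}.
$$
Let $\bar V$ be the maximum of $V$ on $[-1,1]^N$. Averaging over independent signs shows that $\bar V\ge d$. We use two assumptions.

**H1:** $V(z)\le V_{ms}(z)$ for all $z\in\mathbb R^N$.

**H2:** $\pi_{A\cup B}\le\pi_A\pi_B$ for all disjoint sets $A,B$ with at most two units each.

Under H1, we have $\bar V\le n$. Assumption H2 follows from negative association, and includes $\pi_{kl}\le\pi_k\pi_l$. Since the rows of $\Delta$ sum to zero, this last inequality gives
$$
\sum_{l\ne k}|\Delta_{kl}|=d_k,\qquad V(z)\le2\sum_kd_kz_k^2,\qquad \bar V\le 2d. \tag{2}
$$

Both assumptions hold for every fixed-size strongly Rayleigh design. Such a design is negatively associated (Borcea et al., 2009). Its generating polynomial is log-concave on the positive orthant (Brändén and Huh, 2020), and the Hessian of its logarithm at $(1,\ldots,1)$ is $\Delta-D$. Hence $\Delta\preceq D$, which gives H1 because $V$ is unchanged when a constant is added to $z$. This covers conditional Poisson, Sampford and ordered pivotal sampling (Brändén and Jonasson, 2012), and fixed-size determinantal designs (Borcea et al., 2009).

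## 3 Sampling Algorithms

Let $C_k=\pi_1+\cdots+\pi_k$, with $C_0=0$, and let $\rho_k$ be the fractional part of $C_k$. Unit $l$ is cross-border if $\rho_{l-1}+\pi_l\ge1$.

> **Algorithm 1: ordered pivotal sampling.** Start with a fictitious survivor of probability $0$. For $l=1,\ldots,N$, the survivor has probability $\rho_{l-1}$ and meets unit $l$.
>
> - If $l$ is not cross-border, one of the two units is rejected. The former survivor goes on with probability $\rho_{l-1}/\rho_l$, and otherwise $l$ goes on.
> - If $l$ is cross-border, one of the two units is selected. The former survivor goes on with probability $(1-\rho_{l-1})/(1-\rho_l)$, and otherwise $l$ goes on.
> - The unit that goes on is the new survivor, with probability $\rho_l$.

This design satisfies H1 (Chauvet and Ruiz-Gazen, 2017, Theorem 1) and H2. We denote its variance by $V_{ops}$.

In randomized pivotal sampling, a random order $\sigma$ is drawn first and Algorithm 1 is then applied. The $\pi_k$ do not depend on $\sigma$, so $\pi_{kl}$, $H_{kl}$ and $V$ are the averages of their conditional versions $\pi^\sigma_{kl}$, $H^\sigma_{kl}$ and $V^\sigma$. Thus H1 and (2) still hold. We use H2 only conditionally on $\sigma$.

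Exact formulas for the $\pi_{kl}$ under Algorithm 1 are given by Chauvet (2012). We need only the following bounds.

**Proposition 1.**

*(i) Under Algorithm 1, for $k<l$, the value $H_{kl}$ is determined by $C_{k-1}$ and $(\pi_k,\ldots,\pi_l)$, and*
$$
0\le H_{kl}\le\min\Big\{1,\ \exp\Big(\tfrac12-\tfrac12\sum_{k<j<l}d_j\Big)\Big\}.
$$

*(ii) Let $B$ be a set of consecutive units with $d_B=\sum_{j\in B}d_j>0$. If $B$ is first put in uniformly random order, then $H_{kl}\le10/d_B$ for all $k\in B$ and $l\ne k$.*

*Proof.* (i) The vector of current probabilities is a martingale that ends at $(I_1,\ldots,I_N)$. At step $l$, the two units that meet receive opposite increments. Their variance is $\rho_{l-1}\pi_l$ in the first case, and $(1-\rho_{l-1})(1-\pi_l)\le\rho_{l-1}\pi_l$ in the second. Units $k$ and $l$ can move together only at step $l$. Hence $-\Delta_{kl}$ is this variance times the probability that $k$ is the survivor after step $l-1$. This proves the first assertion, and shows that
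$$
0\le-\Delta_{kl}\le\pi_l\,m_{l-1},\qquad\text{where } m_j=\rho_j\,P(k\text{ is the survivor after step }j).
$$

By the martingale property, $m_k\le\pi_k$. If $j>k$ is not cross-border, then $m_j=m_{j-1}$. If it is cross-border, put $a=1-\rho_{j-1}$ and $b=\rho_j$, so that $a+b=\pi_j$. Since $ab\le\pi_j$, we have
$$
ab\le\pi_j(1-\pi_j+ab)=\pi_j(1-a)(1-b),
$$
which gives $m_j\le\pi_jm_{j-1}$.

Thus $H_{kl}\le e^{-X}$, where $X$ is the sum of $1-\pi_j$ over the cross-border units strictly between $k$ and $l$. Let $Y$ be the sum of $\pi_j$ over the other units strictly between them. Then $Y-X=\rho_{l-1}-\rho_k<1$ and $X+Y\ge\sum_{k<j<l}d_j$. The bound follows.

(ii) Order $B$ by independent uniform marks in $[0,1]$. If $l\notin B$, give it the mark $0$ or $1$ according to its side. The gap $g$ between the marks of $k$ and $l$ has a density bounded by $2$. Given these two marks, the other units of $B$ fall between them independently, each with probability $g$. As $d_j\le1/4$, we have $1-e^{-d_j/2}\ge15d_j/32$. By (i),
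$$
H_{kl}\le e^{1/2}\,E\exp\{-\tfrac{15}{32}\,g\,(d_B-\tfrac12)\}\le e^{47/64}\,\frac{64}{15\,d_B}\le\frac{10}{d_B}.\qquad\square
$$

The next algorithm changes the order only locally. It is defined when all $\pi_k\le1/4$ and $n\ge27$, so that $d\ge20$.

> **Algorithm 2: locally shuffled pivotal sampling, with parameter $\delta\in(0,1]$.**
>
> - Cut the list into consecutive blocks $B_1,\ldots,B_J$ with $20\le d_{B_j}\le41$. To do so, close a block as soon as it reaches $20$, and add any remainder to the last block.
> - Independently for each block, put it in uniformly random order with probability $\delta$, and leave it unchanged otherwise.
> - Apply Algorithm 1 to the resulting list.

## 4 Accuracy of Variance Estimators

Both bounds on $R$ rest on the matrix $K$ with $K_{kk}=1$ and
$$
K_{kl}=\frac{\pi_k\pi_l-\pi_{kl}}{\pi_k\pi_l+\omega\pi_{kl}}=\frac{H_{kl}}{1+\omega(1-H_{kl})},\qquad k\ne l.
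$$
From (1) and the inequality $\pi_{kl}/(\pi_k\pi_l+\omega\pi_{kl})\le1/\omega$, we obtain
$$
-\sum_{k\ne l}\Delta_{kl}K_{kl}=\omega,\qquad\sum_{k\ne l}\pi_{kl}K_{kl}^2\le1. \tag{3}
$$

**Proposition 2.** *Under H1, we have $0\preceq K\preceq D^{-1}$ and $\omega\le d$.*

*Proof.* H1 gives $0\preceq\Delta\preceq D$, that is, $0\preceq H\preceq D^{-1}$. In particular $|H_{kl}|\le1$. We use the power series argument of Schoenberg (1942). Let $\circ$ denote the entrywise product, and put
$$
\tau=\frac{\omega}{1+\omega},\qquad L=(1-\tau)\sum_{j\ge0}\tau^jH^{\circ j}.
$$
By the Schur product theorem, $L$ is positive semi-definite. It has unit diagonal, and $K=H\circ L$. Hence $K\succeq0$ and $D^{-1}-K=(D^{-1}-H)\circ L\succeq0$. Finally, $d-\omega=\operatorname{tr}(\Delta K)\ge0$ by (3). $\square$

**Proposition 3.** *Assume H1 and $\omega\ge256\,\bar V^{1/2}$. For every estimator $\hat v$, there is $z\in\{-1,1\}^N$ such that*
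$$
V(z)\ge d/2\qquad\text{and}\qquad P\{|\hat v-V(z)|\ge\omega/16\}\ge1/4 .
$$

*Proof.* Let $W\sim\mathcal N(0,\mathrm{Id})$ and $G\sim\mathcal N(0,K)$ be independent of each other and of the selection. Under the prior $P_0$ we set $z_k=\operatorname{sign}(W_k)$. Under $P_1$ we set $z_k=\operatorname{sign}(W_k+G_k)$.

*The mean variances differ.* We have $E_0V=d$. Under $P_1$, $E_1(z_kz_l)=(2/\pi)\arcsin(K_{kl}/2)$ for $k\neq l$. This has the sign of $K_{kl}$, which is that of $-\Delta_{kl}$, and its modulus lies between $|K_{kl}|/4$ and $|K_{kl}|/3$. By (3),
$$
\omega/4\le E_0V-E_1V\le\omega/3. \tag{4}
$$

*The laws of the data are close.* Condition on $S$ and on the auxiliary randomization. The observed values are the signs of a centred Gaussian vector. Its covariance is $\mathrm{Id}$ under $P_0$ and $(\mathrm{Id}+K_S)/2$ under $P_1$, where $K_S$ is the submatrix indexed by $S$. Let $\mu_i\ge-1/2$ be the eigenvalues of $(K_S-\mathrm{Id})/2$. The Kullback-Leibler divergence of the second Gaussian law from the first is
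$$
\frac12\sum_i\{\mu_i-\log(1+\mu_i)\}\le\frac12\sum_i\mu_i^2=\frac18\sum_{k\ne l}I_kI_lK_{kl}^2 .
$$
By (3), its expectation is at most $1/8$. By data processing and Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/4$.

*The variance is concentrated under each prior.* For $m\in[-1,1]^N$, put $g_k(m)=\sum_{l\ne k}\Delta_{kl}m_l=(\Delta m)_k-d_km_k$. Since $0\preceq\Delta\preceq D$, we have $\Delta D^{-1}\Delta\preceq\Delta$. Therefore
$$
\sum_k\frac{g_k(m)^2}{\pi_k}\le2V(m)+2d\le4\bar V. \tag{5}
$$
On sign vectors, $V$ is affine in $z_k$ with slope $2g_k(z)$. For independent signs with arbitrary means, the Efron-Stein inequality and (5) give $\operatorname{Var}V(z)\le16\bar V$. This applies under $P_0$, and under $P_1$ conditionally on $G$.

Moreover, with $\Phi$ the standard normal distribution function,
$$
F(G):=E_1(V\mid G)=d+\sum_{k\ne l}\Delta_{kl}m_km_l,\qquad m_k=2\Phi(G_k)-1 .
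$$
We have $|\partial_kF|\le2|g_k(m)|$. The Gaussian Poincaré inequality, Proposition 2 and (5) give
$$
\operatorname{Var}F(G)\le E(\nabla F^\top K\,\nabla F)\le E\sum_k\frac{(\partial_kF)^2}{\pi_k}\le16\bar V.
$$
So $V(z)$ has variance at most $32\bar V$ under both priors. By Chebyshev's inequality, the event $\Omega_i=\{|V-E_iV|\le\omega/16\}$ has $P_i$-probability at least $7/8$. On this event, $V\ge d-\omega/3-\omega/16\ge d/2$.

*Conclusion.* Decide in favour of $P_0$ when $\hat v\ge(E_0V+E_1V)/2$, and of $P_1$ otherwise. The two error probabilities sum to at least $3/4$. Hence, for some $i$, the decision is wrong and $\Omega_i$ occurs with $P_i$-probability at least $3/8-1/8=1/4$. In that case $|\hat v-V|\ge\omega/8-\omega/16$ by (4). Conditioning on $z$ gives the result. $\square$

The term $\sqrt n$ comes from a finite population version of the van Trees argument (Gill and Levit, 1995).

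**Proposition 4.** *For any fixed-size design with all $\pi_k\le f<1$, we have $R\ge(1-f)^{3/2}\sqrt n/13$.*

*Proof.* Draw $\theta$ from the density $p$ proportional to $(\theta-\frac14)^2(\frac34-\theta)^2$ on $[\frac14,\frac34]$, for which $\int p'^2/p=160$. Given $\theta$, let the $z_k$ be independent, equal to $0$ with probability $1-\theta$ and to each of $\pm1$ with probability $\theta/2$. Then $E(V\mid\theta)=\theta d$. The score of unit $k$ is $s_k=(z_k^2-\theta)/\{\theta(1-\theta)\}$, with conditional variance at most $16/3$. Put
$$
\psi=\frac{p'(\theta)}{p(\theta)}+\sum_k\frac{I_k-\pi_k}{1-\pi_k}\,s_k
=\Big\{\frac{p'(\theta)}{p(\theta)}+\sum_{k\in S}s_k\Big\}-\sum_{k\notin S}\frac{\pi_k}{1-\pi_k}\,s_k .
$$

We may assume that $0\le\hat v\le\bar V$. Given the selection, the term in braces is the logarithmic derivative in $\theta$ of the joint density of $\theta$ and $(z_k)_{k\in S}$. This density vanishes at both ends of the interval, so the term has mean zero given the data. The last sum has mean zero given $\theta$ and the data. Hence $E(\hat v\psi)=0$.

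Since $S$ is independent of $(\theta,z)$, the first expression for $\psi$ gives
$$
E(V\psi)=d\int\theta\,p'(\theta)\,d\theta=-d,\qquad E\psi^2\le160+\frac{16n}{3(1-f)}\le\frac{169\,n}{1-f}.
$$
The Cauchy-Schwarz inequality yields $E(\hat v-V)^2\ge d^2/E\psi^2$, and $d\ge(1-f)n$. $\square$

We turn to the upper bound.

**Proposition 5.** *Under H2, for symmetric weights $h_{kl}\ge0$,*
$$
\operatorname{Var}\Big(\sum_{k<l}h_{kl}I_kI_l\Big)\le\sum_{k<l}\pi_{kl}h_{kl}^2+\sum_k\Big(\sum_{l\ne k}\pi_{kl}h_{kl}\Big)\Big(\sum_{m\ne k}\pi_mh_{km}\Big). \tag{6}
$$

*Proof.* Expand the variance over pairs of pairs. Disjoint pairs have a non-positive covariance. The variance of $I_kI_l$ is at most $\pi_{kl}$. For distinct $k,l,m$, the covariance of $I_kI_l$ and $I_kI_m$ is at most $\pi_{klm}\le\pi_{kl}\pi_m$. $\square$

Put $a_{kl}=(1+\omega)K_{kl}$, $b_{kl}=-\Delta_{kl}K_{kl}\ge0$ and $\beta_k=\sum_{l\ne k}b_{kl}$. We define
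$$
v_\omega=\sum_{k<l}I_kI_l\,a_{kl}(z_k-z_l)^2,\qquad v_\omega^+=v_\omega+2\sum_{k\in S}\frac{\beta_k}{\pi_k}z_k^2 .
$$
Thus $v_\omega$ is the Sen-Yates-Grundy estimator with its denominator $\pi_{kl}$ replaced by $(\pi_k\pi_l+\omega\pi_{kl})/(1+\omega)$. The correction in $v_\omega^+$ is of the type used by Aronow and Samii (2013).

**Proposition 6.** *Under H2, both estimators are non-negative, and $Ev_\omega\le V(z)\le Ev_\omega^+$ for all $z\in\mathbb R^N$. For $z\in[-1,1]^N$, each has root mean square error at most $7(\omega+\sqrt d)$.*

*Proof.* Non-negativity follows from $K_{kl}\ge0$. Direct computation gives
$$
\pi_{kl}a_{kl}=|\Delta_{kl}|-b_{kl},\qquad\pi_k\pi_la_{kl}=|\Delta_{kl}|+\omega b_{kl},\qquad\sum_{k\ne l}b_{kl}=\omega. \tag{7}
$$
It follows that
$$
V-Ev_\omega=\sum_{k<l}b_{kl}(z_k-z_l)^2,\qquad Ev_\omega^+-V=\sum_{k<l}b_{kl}(z_k+z_l)^2 .
$$
Both quantities are non-negative, and at most $2\omega$ when $z\in[-1,1]^N$.

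For such $z$, apply (6) with $h_{kl}=a_{kl}(z_k-z_l)^2\le4a_{kl}$. By (2) and (7),
$$
\pi_{kl}a_{kl}\le\pi_k\pi_l,\qquad\sum_{l\neq k}\pi_{kl}a_{kl}\le\pi_k,\qquad\sum_{k\ne l}\pi_k\pi_la_{kl}=d+\omega^2 .
$$
Hence $\operatorname{Var}v_\omega\le(8+16)(d+\omega^2)$. The correction in $v_\omega^+$ is a combination of negatively correlated indicators with coefficients in $[0,2]$, so its variance is at most $4d$. We conclude since $2+\sqrt{24}<7$. $\square$

**Theorem 1.** *Consider a design of fixed size $n$ with all $\pi_k\le f<1$. Under H1 and H2,*
$$
c\,(1-f)^{3/2}\,(\omega+\sqrt n)\ \le\ R\ \le\ 7\,(\omega+\sqrt n).
$$
*The lower bound needs only H1. The upper bound needs only H2, and is achieved by $v_\omega$ and by the conservative estimator $v_\omega^+$.*

*Proof.* The upper bound follows from Proposition 6. If $\omega\ge256\sqrt n$, then Proposition 3 gives $R\ge\omega/32$. Otherwise, we use Proposition 4. $\square$

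We now consider a sequence of populations and designs, and omit the index. No upper bound on the $\pi_k$ is needed.

**Theorem 2.** *Assume H1, H2 and $d\to\infty$. The following statements are equivalent.*

1. *There are estimators such that $\hat v/V(z)\to1$ in probability, for every sequence $z\in[-1,1]^N$ with $\liminf V(z)/d>0$.*
2. *$\omega=o(d)$.*
3. *For every $A>0$,*
$$
M_A:=\sum_{k\ne l}\pi_k\pi_l\,\mathbf 1\Big\{\frac{\pi_{kl}}{\pi_k\pi_l}\le\frac Ad\Big\}=o(d).
$$

*When they hold, $v_\omega$ and $v_\omega^+$ satisfy statement 1.*

*Proof.* Statement 2 implies statement 1 by Proposition 6. Conversely, suppose that $\omega\ge\eta d$ along a subsequence, for some $\eta>0$. As $\bar V\le2d$, Proposition 3 eventually applies along it. For any estimators, it provides variables with $V(z)\ge d/2$ for which $|\hat v/V-1|\ge\eta/32$ with probability at least $1/4$. So statement 1 fails.

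For $d>A$, equation (1) gives $\omega\ge M_A(1-A/d)^2/(1+A\omega/d)$. Hence statement 2 implies statement 3.

Finally, $\sum_{k\ne l}\pi_k\pi_lH_{kl}^2\le d$ by (2). If $\omega\ge\eta d$, we split (1) according to the pairs counted in $M_A$ and obtain $\omega\le M_A+d/(\eta A)$. With $A=2/\eta^2$, this gives $M_A\ge\eta d/2$. So statement 3 implies statement 2. $\square$

## 5 Comparison of the Implementations of Pivotal Sampling

When all $\pi_{kl}$ are positive, the usual unbiased Sen-Yates-Grundy estimator is
$$
v_{SYG}=\sum_{k<l}h_{kl}I_kI_l,\qquad h_{kl}=\frac{H_{kl}}{1-H_{kl}}(z_k-z_l)^2 .
$$
We do not address the numerical computation of the $\pi_{kl}$ for randomized implementations.

For fixed weights, the right-hand side of (6) is linear in the $\pi_{kl}$. Under randomized pivotal sampling, it therefore bounds $E\operatorname{Var}(v_{SYG}\mid\sigma)$. It remains to control the variance of
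$$
E(v_{SYG}\mid\sigma)=\sum_{k<l}\pi_k\pi_lh_{kl}-T(\sigma),\qquad T(\sigma)=\sum_{k<l}\pi_k\pi_lH_{kl}^\sigma h_{kl}.
$$

**Theorem 3.** *For pivotal sampling in uniformly random order with $d\ge20$, we have $\pi_{kl}\ge(1-10/d)\pi_k\pi_l$ for all $k\neq l$, and $\operatorname{Var}v_{SYG}\le60\,d$ for all $z\in[-1,1]^N$. In particular, statement 1 of Theorem 2 holds whenever $d\to\infty$.*

*Proof.* The first assertion is Proposition 1(ii) with $B=U$. It gives $h_{kl}\le8H_{kl}\le80/d\le4$. Also $\pi_{kl}h_{kl}\le4|\Delta_{kl}|$ and $\sum_{m\ne k}\pi_mH_{km}\le1$. By (2), the right-hand side of (6) is at most $8d+32d$. Applying (2) conditionally on $\sigma$ gives $0\le T(\sigma)\le40$. Hence $\operatorname{Var}T\le400\le20d$. $\square$

For $d<20$, the trivial bound $R\le\bar V\le2d$ already gives $R\le C\sqrt d$.

A uniformly random order discards the gain from sorting the population. Algorithm 2 keeps it, including for smooth variables whose variance is far below the multinomial one.

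**Proposition 7.** *Assume all $\pi_k\le1/4$ and $n\ge27$. Under Algorithm 2, all $\pi_{kl}$ are positive, and $V\le V_{ops}+C\delta V_{ms}$ on $\mathbb R^N$. If $|z_k-z_l|\le\lambda(1+|C_k-C_l|)$ for all $k,l$, with the $C_k$ computed in the original order, then*
$$
|V(z)-V_{ops}(z)|\le C\delta n\lambda^2,\qquad\operatorname{Var}v_{SYG}\le Cn\lambda^4/\delta .
$$

*Proof.* For $k\in B_i$ and $l\in B_j$, write $s=s_{kl}=|i-j|$. Each block has total probability at most $55$. Hence
$$
\sum_l\pi_l(1+s_{kl})^3e^{-s_{kl}}\le C\quad\text{for every }k. \tag{8}
$$
Proposition 1(i) gives $0\le H_{kl}^\sigma\le e^{1-s}$ for every possible order. Proposition 1(ii), applied when the block of $k$ is shuffled, gives $1-H_{kl}\ge\delta/2$.

By Proposition 1(i), $H_{kl}^\sigma$ depends only on the orders within the $s+1$ blocks from $B_i$ to $B_j$. The probability that one of them is shuffled is at most $\delta(s+1)$. Therefore
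$$
|V(z)-V_{ops}(z)|\le\delta\sum_{k<l}\pi_k\pi_l(1+s)e^{1-s}(z_k-z_l)^2 .
$$
Using (8) and $(z_k-z_l)^2\le2(z_k-a)^2+2(z_l-a)^2$, we bound this by $C\delta V_{ms}(z)$. Under the assumption on $z$, we have $(z_k-z_l)^2\le C\lambda^2(1+s)^2$, which gives the bound $C\delta n\lambda^2$.

The same assumption gives
$$
h_{kl}\le C\lambda^2\delta^{-1}(1+s)^2e^{-s},\qquad\pi_{kl}h_{kl}\le C\lambda^2\pi_k\pi_l(1+s)^2e^{-s}.
$$
By (8), the right-hand side of (6) is at most $Cn\lambda^4/\delta$.

Now replace the order within one block $B_t$ by an independent copy. The order changes with probability at most $2\delta$. Only the terms of $T$ whose blocks satisfy $i\le t\le j$ are affected. So $T$ changes by at most
$$
C\lambda^2\delta^{-1}\sum_{i\le t\le j}(1+j-i)^2e^{-(j-i)}\le C\lambda^2/\delta .
$$
As $J\le n$, the Efron-Stein inequality gives $\operatorname{Var}T\le Cn\lambda^4/\delta$. $\square$

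Take $\delta\to0$ with $n\delta\to\infty$, and let $\lambda$ depend freely on $n$. For variables as in Proposition 7 with $\liminf V_{ops}(z)/(n\lambda^2)>0$, we obtain both $V/V_{ops}\to1$ and $v_{SYG}/V\to1$ in probability. The next theorem shows that the balance between the two errors cannot be improved for bounded variables.

**Theorem 4.** *Assume all $\pi_k\le1/4$.*

*(i) Under ordered pivotal sampling, $cn\le R\le n$, and statement 1 of Theorem 2 fails as $n\to\infty$.*

*(ii) For $0<\varepsilon\le1$, let $\mathcal P_\varepsilon$ be the set of fixed-size designs with the same $\pi_k$ that satisfy H1 and $V\le V_{ops}+\varepsilon V_{ms}$ on $\mathbb R^N$. Then*
$$
c\min\big(n,\sqrt{n/\varepsilon}\big)\ \le\ \inf_{\mathcal P_\varepsilon}R\ \le\ C\min\big(n,\sqrt{n/\varepsilon}\big),
$$
*and the upper bound is achieved by an implementation of pivotal sampling.*

*Proof.* For $i=1,\ldots,n$, let $u_i$ be the set of units with $i-1\le C_{k-1}<C_k<i$. Its total probability $\phi_i$ lies in $[1/2,1]$, and Algorithm 1 selects at most one of its units. Put
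$$
Q=\sum_i\sum_{k\ne l\in u_i}\pi_k\pi_l .
$$
Then $n\ge Q\ge\sum_i\phi_i(\phi_i-\frac14)\ge n/8$. Under ordered pivotal sampling, these pairs have $\pi_{kl}=0$, so $\omega\ge Q$ by (1). Part (i) follows from Theorems 1 and 2, and from $R\le\bar V\le n$.

Consider now a design in $\mathcal P_\varepsilon$, and let $z$ be the indicator of $u_i$. Then
$$
V(z)=\phi_i(1-\phi_i)+\sum_{k\ne l\in u_i}\pi_{kl},\qquad V_{ops}(z)=\phi_i(1-\phi_i),\qquad V_{ms}(z)\le1 .
$$
Hence $Q'=\sum_i\sum_{k\ne l\in u_i}\pi_{kl}$ is at most $\varepsilon n$. If $\varepsilon\le1/16$, equation (1) and the Cauchy-Schwarz inequality give
$$
\omega\ge\frac{(Q-Q')^2}{Q+\omega Q'}\ge\frac{n}{256\,(1+\varepsilon\omega)} .
$$
Thus $\omega\ge c\min(n,\sqrt{n/\varepsilon})$, and the lower bound of Theorem 1 applies. If $\varepsilon>1/16$, Proposition 4 suffices.

For the upper bound, we use Algorithm 1 when $n<27$ or $\varepsilon\le1/n$. Otherwise we use Algorithm 2, with $\delta$ a small enough absolute multiple of $\varepsilon$, and apply Proposition 7 with $\lambda=2$. $\square$

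## 6 Examples

**An intermediate rate.** Let $n\ge2$ and $N\ge2n$. Consider the determinantal design on $\mathbb Z/N\mathbb Z$ whose kernel is the projection on $n$ consecutive frequencies (see Loonis and Mary, 2019, for such designs). For two units at circular distance $j$,
$$
H_{kl}=\left\{\frac{\sin(\pi nj/N)}{n\sin(\pi j/N)}\right\}^2 .
$$
Put $u=nj/N$. For $u\le1/2$, we have $H_{kl}\ge4/\pi^2$, and $1-H_{kl}$ is of order $u^2$. For $u\ge1/2$, we have $H_{kl}\le\min\{1/2,1/(4u^2)\}$. The right-hand side of (1), evaluated at $t\ge1$, is therefore of order
$$
\frac{n^2}{N}\sum_{1\le j\le N/(2n)}\frac1{1+t(nj/N)^2}\asymp\min\Big(\frac n{\sqrt t},\frac Nt\Big).
$$
By Theorem 1, $R$ is of order $\min(n^{2/3},N^{1/2})$. All $\pi_{kl}$ are positive, yet no estimator attains the rate $\sqrt n$ when $n\to\infty$ and $n/N\to0$.

**H1 cannot be dropped.** Take $n$ even, and $n/2$ independent strata, each a copy of $\mathbb Z/q\mathbb Z$, where $q\ge n$ is a prime with $q\equiv1 \pmod 3$. Join two units of a stratum when their difference is not a cube, and select one edge uniformly in each stratum. Then $\pi_k=2/q$. Within a stratum, $\pi_{kl}$ is either $0$ or $3/\{q(q-1)\}\le\pi_k\pi_l$, and no three units are selected together. So H2 holds. The pairs with $\pi_{kl}=0$ alone give $\omega\ge n/2$.

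The graph has degree $2(q-1)/3$, and its other eigenvalues are $O(\sqrt q)$ by the bound on Gauss sums. Let $\nu$ be the variance of $z$ under the uniform law on a stratum. For the selected edge,
$$
E(z_k-z_l)^2=2\nu+O(q^{-1/2}),
$$
while the stratum contributes $4\nu-E(z_k-z_l)^2$ to $V$. The sum of $(z_k-z_l)^2$ over the selected edges thus has bias $O(n/\sqrt q)$ and variance $O(n)$. Hence $R=O(\sqrt n)$, although $\omega$ is of order $n$. Zero joint probabilities alone do not rule out property c).

**H2 cannot be dropped.** On an $n\times n$ grid, toss a fair coin. Then select independently one uniform unit in each row, or one in each column. This is a randomized pivotal design, so H1 holds. Since $0\le H_{kl}\le1/2$ for $k\neq l$, equations (1) and (2) give $\omega^2\le d\le n$.

Compare two priors: independent signs for all units, and independent signs that are constant along rows. As $n\to\infty$, $V/n$ tends in probability to $1$ under the first and to $1/2$ under the second. When the coin selects the rows, the data have the same law under both. Hence $R$ is of order $n$, although $\omega\le\sqrt n$.
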